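# Exact Identification and Orthogonal Inference for Dynamic Causal Effects of Text

Claude

*Autonomous unpublished manuscript*

**Abstract.** The causal effects of features of text and video are increasingly estimated by adjusting for a learned deconfounder. Because the treatment is itself a function of the text, outcome prediction determines a deconfounder only within each treatment arm. It does not say which treated and untreated segments are comparable. We show that the identification theorem of Nakamura and Imai (2026) fails for this reason. We also show that their sequential model can supply the missing information: earlier wording that is irrelevant to the outcome acts as an instrument, which the researcher need not specify. Assuming full support and that the confounding features affect the outcome in both arms, we characterize every confounding structure compatible with the data. This yields a necessary and sufficient observable condition for identifying the counterfactual distribution of the features, together with sharp bounds on causal effects. No monotonicity, smoothness, or dimension restriction is needed. Finally, we construct an estimator whose bias is of second order in all estimation errors, including that of the representation, and obtain root-$N$ confidence intervals.

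## 1 Introduction

Researchers often want to know how one feature of a text changes the response of a reader, and how this effect depends on where the feature appears. Randomizing texts to readers does not answer the question, since sentences that contain the feature also differ in other ways (Fong and Grimmer, 2023). A leading remedy is to learn a summary of the text that predicts the outcome, and to adjust for it (Gui and Veitch, 2023; Imai and Nakamura, 2026). Nakamura and Imai (2026), hereafter NI, extend this approach to sequences of segments. Their Theorem 1 states that every summary satisfying certain mean independence and overlap conditions identifies the same effect.

The difficulty is that no segment belongs to both treatment arms. One can therefore relabel a summary in one arm without changing any prediction. Relabeling changes which segments are compared, and hence the estimated effect. The basic identification question is whether anything in the data determines how the two arms should be aligned.

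In this paper, we answer this question for the sequential model. NI allow the outcome-irrelevant part of a segment, which we call its *wording*, to influence later treatments but not later confounding features. We show that this restriction can identify the effect. Regress the earlier wording on the current segment's summary, separately in each arm. For a treated and an untreated segment with the same confounding features, the two regression vectors point in opposite directions, and the ratio of their lengths gives the odds of treatment.

We develop this observation into four results. Theorem 1 describes all confounding structures that are compatible with the data. Theorem 2 gives an observable condition that is necessary and sufficient for all of them to imply the same counterfactual distribution. Theorem 3 gives sharp bounds and the exact testable implication of the model when wording is relevant. Theorem 4 provides root-$N$ inference from $o(N^{-1/4})$ errors in fitted values, without assuming that the learned representation is close to the true confounder.

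Section 2 presents an example. Section 3 develops the theory, Section 4 discusses experimental design, and Section 5 concludes. Proofs are in the Appendix.

**Related Literature.** Learned deconfounders have also been applied to video (Nakamura et al., 2026). Other recent work uses outside knowledge of how the treatment is encoded, through steering (Feldman et al., 2026) or masking of treatment words (Neubrander et al., 2026). We use no such knowledge. The ambiguity of nonlinear representations, and the use of auxiliary variables to remove it, are familiar from independent component analysis (Hyvärinen and Pajunen, 1999; Hyvärinen et al., 2019).

The closest identification arguments concern instrumental variable models with invertible structural functions (Chernozhukov and Hansen, 2005; Vuong and Xu, 2017; Nasr-Esfahany et al., 2023; Kono, 2024). Our alignment corresponds to the counterfactual mapping of Vuong and Xu, and the measures it preserves generalize the complier distributions of Imbens and Rubin (1997). That literature gives sufficient conditions for one period and a known instrument, under monotonicity or a multivariate version of it. We obtain the exact identified set for any number of periods, with an unspecified instrument and no shape restriction. The proof uses Rokhlin's (1957) classification of measurable functions.

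Our estimator starts from the longitudinal doubly robust score (Bang and Robins, 2005) with sample splitting (Chernozhukov et al., 2018). Its first correction follows the literature on generated regressors (Hahn and Ridder, 2013; Escanciano and Pérez-Izquierdo, 2023). Its second handles a representation that is defined only up to relabeling.

## 2 Motivating Example: Three Openings

A vignette begins with one of three equally likely paraphrases $J\in\{1,2,3\}$, which have no effect on the reader. The next sentence has a binary treatment feature $W$ and a binary confounding feature $U$. Let $U$ be a fair coin independent of $J$, and for $J=1,2,3$ let

$$
P(W=1\mid J,U=0)=0.1,\ 0.25,\ 0.5,\qquad P(W=1\mid J,U=1)=0.5,\ 0.75,\ 0.9 .
$$

The outcome is $Y=U$, so the treatment has no effect.

Let $F=U+W \bmod 2$, and consider the two summaries $(J,U)$ and $(J,F)$. Each retains the whole opening and, together with $W$, predicts $Y$ perfectly. Each therefore satisfies NI's Definition 3 of a deconfounder, and each has propensity scores bounded away from zero and one. Adjusting for the first gives an effect of zero. Adjusting for the second gives $P(F=0)-P(F=1)=13/30$. Thus NI's Theorem 1 is false as stated.

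The last clause of their Assumption 5 cannot distinguish the two summaries, because $U=F+W \bmod 2$ as well. Read literally, that clause excludes every nonconstant feature (take their $g'$ to be the identity). We use instead the overlap property that NI derive from it.

The data nevertheless reveal the correct comparison. Let $D$ be the conditional distribution of $J$ minus $(1/3,1/3,1/3)$, with the sign reversed in the control arm.

| $(W,U)$ | Distribution of $J$ | $D$ |
|---|---|---|
| $(1,0)$ | $(2,5,10)/17$ | $(-11,-2,13)/51$ |
| $(0,0)$ | $(18,15,10)/43$ | $(-11,-2,13)/129$ |
| $(1,1)$ | $(10,15,18)/43$ | $(-13,2,11)/129$ |
| $(0,1)$ | $(10,5,2)/17$ | $(-13,2,11)/51$ |

The four vectors can be computed from $(J,W,F)$. Their directions pair the rows according to $U$. Their lengths give $P(W=1\mid U=0)=51/(51+129)=17/60$, which is the true value.

## 3 The Proposed Methodology

### 3.1 Setup

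We observe $N$ independent respondents and omit their index. Each is randomly assigned a text $\bar X=(X_0,\dots,X_S)$ and reports a bounded outcome $Y$. Write $\bar X_s=(X_0,\dots,X_s)$, and similarly for other variables. For $s\ge1$, the segment $X_s$ has a known binary treatment feature $W_s=g_W(X_s)$, with $0<P(W_s=1)<1$. The opening $X_0$ is untreated, so $W_0=0$. It may be a sentence, a prompt, or empty.

The length $S$ is fixed; otherwise we condition on it, as NI do. All spaces are standard Borel, and statements about random variables hold up to null sets. Any function of a segment may be fitted as a function of its internal representation in a generative model.

**Assumption 1 (Full support).** The law $P$ of $\bar X$ and the product $P^\otimes$ of its marginals have the same null sets.

Let $\mu(\bar x)=E[Y\mid\bar X=\bar x]$. The confounding features are $U_s=g_s(X_s)$, where the functions $g_0,\dots,g_S$ are unknown.

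**Assumption 2 (Sequential separability).**

1. $\mu(\bar X)$ is a function of $(\bar W,\bar U)$.
2. $U_s\perp\!\!\!\perp\bar X_{s-1}\mid\bar W_{s-1},\bar U_{s-1}$ for $s\ge1$.
3. $0<P(W_s=1\mid U_s)<1$ for $s\ge1$.

Parts 1 and 2 come from the two conditional independence relations that NI display after their Figure 1. The treatment may depend arbitrarily on $U_s$ and on the whole preceding text. So may the wording of the current segment.

Define the *profile* $M_s$ of a segment as the function $x_{-s}\mapsto\mu(X_s,x_{-s})$, viewed as an element of $L^2(P^\otimes_{-s})$. It records the mean response to the segment in every context.

**Assumption 3 (Visible confounding).** For $s\ge0$, $U_s$ is a function of $(W_s,M_s)$.

In words, two segments in the same arm with different confounding features have different mean outcomes in some contexts. This holds for a scalar $U_s$ in which $\mu$ is strictly monotone. It holds for a vector $U_s$ when its coordinates interact with other segments, as in $\mu=\tau(\bar W)+\sum_sU_{s-1}^\top U_s$ with bounded features that have densities. It fails for a vector that enters only through a single index.

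Assumptions 1 and 3 are our additions to NI's model. Some requirement of minimality is unavoidable. Otherwise all wording could be declared a confounding feature, and Assumption 2.2 would be empty.

**Definition 1 (Minimal deconfounder).** A variable $F_s=f_s(X_s)$ is a minimal deconfounder if $(W_s,F_s)$ and $(W_s,M_s)$ are functions of each other.

The profile is one such variable, and it is determined by the observed distribution. We fix any choice of $F_s$ and define the history $H_s=(\bar W_{s-1},\bar F_{s-1})$.

### 3.2 Causal estimand under dynamic stochastic interventions

Call $(g_0,\dots,g_S)$ an *admissible system* if it satisfies Assumptions 2 and 3. We show in Appendix A.1 that $H_s$ carries the same information as $(\bar W_{s-1},\bar U_{s-1})$ for every admissible system.

Each admissible system defines a causal model that reproduces the data. At step $s$, draw $U_s$ given $H_s$, then $W_s$ given $(\bar X_{s-1},U_s)$, then the rest of $X_s$. Finally, draw $Y$ given $\bar X$. By the g-formula (Robins, 1986), setting the treatments to $\bar w$ in this model gives the mean outcome

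$$
\theta(\bar w)=E\left[Y\prod_{s=1}^S\frac{1\{W_s=w_s\}}{P(W_s=w_s\mid H_s,U_s)}\right].
$$

Following NI, who adapt Kennedy (2019), let $Q_\delta$ be the distribution of treatment paths obtained by multiplying the odds of $P(W_s=1\mid\bar W_{s-1})$ by $\delta_s>0$. The estimand is

$$
\Psi(\delta)=\sum_{\bar w}Q_\delta(\bar w)\,\theta(\bar w)=E[\omega Y],\qquad \omega=\frac{Q_\delta(\bar W)}{\prod_{s=1}^S\Pi_s},
$$

where $\Pi_s$ is the probability of the realized value of $W_s$ given $(H_s,U_s)$. The weight $\omega$ is the density of the counterfactual distribution of $(\bar W,\bar F)$ with respect to the observed one. The *identified set* consists of the values of $\Psi(\delta)$ over all admissible systems.

### 3.3 Nonparametric identification

Let $B_s$ be a bounded function of $\bar X_{s-1}$ with values in a Euclidean space or in $\ell^2$. Call it *complete* if, for integrable $\phi$, $E[B_s\phi(\bar X_{s-1})]=0$ implies $\phi=0$. This places no restriction on the data. For example, $B_s=(2^{-j}1\{\bar X_{s-1}\in C_j\})_{j\ge1}$ is complete whenever the sets $C_j$ form a generating algebra. Theorems 1–3 use any complete $B_s$.

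For $s\ge1$, define

$$
\xi_s=B_s-E[B_s\mid H_s],\qquad D_s=(2W_s-1)\,E[\xi_s\mid W_s,F_s],\qquad A_s=D_s/\|D_s\|,
$$

with $A_s=0$ if $D_s=0$. The residual $\xi_s$ represents the earlier wording. We write $D_s(w,f)$ and $A_s(w,f)$ for the corresponding functions. On each arm, define the finite measure

$$
\lambda_{sw}(C)=E\big[\|D_s\|\,1\{W_s=w,\ F_s\in C\}\big].
$$

**Definition 2 (Alignment).** A *matching* at position $s$ is a measurable bijection $T$, up to null sets, from the values of $F_s$ in the control arm to those in the treated arm, such that $T$ and its inverse preserve null sets. It is an *alignment* if it carries $\lambda_{s0}$ to $\lambda_{s1}$ and satisfies $A_s(1,Tf)=A_s(0,f)$.

**Theorem 1 (Observational equivalence).** *Under Assumption 1, the admissible systems are, up to a one-to-one relabeling of each $U_s$, exactly those given by $U_0=F_0$ and*

$$
U_s=\begin{cases}F_s,&W_s=1,\\ T_s(F_s),&W_s=0,\end{cases}\qquad s=1,\dots,S,\tag{1}
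$$

*where each $T_s$ is an alignment.*

The proof is in Appendix A.1. Alignments are defined by the observed distribution alone, so the theorem determines the identified set exactly.

Besides the direction, an alignment preserves one more quantity. On the event $D_s\ne0$, let $\rho_s$ be the point mass of the realized $F_s$ under $\lambda_{sW_s}$, conditional on the realized direction $A_s$. It is zero when this conditional distribution is continuous. Set $\rho_s=0$ on the event $D_s=0$. We call $\Sigma_s=(A_s,\rho_s)$ the *signature* of the segment.

**Theorem 2 (Nonparametric identification).** *Under Assumptions 1–3, and for any $\delta$, all admissible systems have the same weight $\omega$ if and only if both of the following hold for every $s\ge1$.*

1. *On the event $D_s\neq0$, we have $(H_s,\|D_s\|)\perp\!\!\!\perp F_s\mid W_s,\Sigma_s$.*
2. *Either the event $D_s=0$ is null, or, given this event and $(H_s,W_s)$, the variable $F_s$ is uniform on a finite set.*

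*In that case, $P(W_s=1\mid H_s,U_s)=P(W_s=1\mid H_s,\Sigma_s)$, and $\Psi(\delta)$ is point identified.*

The proof is in Appendix A.3. Both conditions involve only the observed distribution, and they can hold even when the alignment is not unique. If either fails, two admissible systems have weights $\omega\ne\omega'$. They then give different values of $\Psi(\delta)$ unless $\mu$ happens to satisfy the linear equation $E[(\omega-\omega')\mu]=0$.

In practice, one would use finitely many features of the preceding text, such as coordinates of the generative model's hidden state. The next result covers that case.

**Proposition 1 (Adjusting for the direction).** *Under Assumptions 1–3, let $B_s$ be bounded but not necessarily complete. Suppose that*

$$
D_s\ne0\quad\text{and}\quad(H_s,\|D_s\|)\perp\!\!\!\perp F_s\mid W_s,A_s.\tag{2}
$$

*Then every admissible system satisfies $P(W_s=1\mid H_s,U_s)=P(W_s=1\mid H_s,A_s)$.*

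The proof is in Appendix A.4. Condition (2) holds, in particular, if $D_s\neq 0$ and $A_s(w,\cdot)$ is one-to-one in each arm, as in Section 2.

### 3.4 Sharp bounds

Suppose now that wording is relevant, in the sense that $D_s\ne0$ for all $s\ge1$. Let $b_{sw}(h,\cdot)$ be the density of $P(W_s=w,F_s\in\cdot\mid H_s=h)$ with respect to $\lambda_{sw}$. Let $\Gamma_s$ be the set of measures on pairs $(u_0,u_1)$ that have marginals $\lambda_{s0}$ and $\lambda_{s1}$ and are concentrated on pairs with equal signatures. For $\gamma_s\in\Gamma_s$, define the probability kernel

$$
K_s(C\mid h,w)=\int1\{u_w\in C\}\,\{b_{s0}(h,u_0)+b_{s1}(h,u_1)\}\,\gamma_s(du_0,du_1),
$$

and, writing $\mu$ as a function of $(\bar w,\bar f)$, set

$$
\Psi_\gamma(\delta)=\sum_{\bar w}Q_\delta(\bar w)\int\mu(\bar w,\bar f)\,P(df_0)\prod_{s=1}^SK_s(df_s\mid h_s,w_s).
$$

**Theorem 3 (Testable implication and sharp bounds).** *Suppose that Assumption 1 holds and that $D_s\ne0$ for every $s\ge1$.*

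1. *An admissible system exists if and only if, for every $s\geq 1$, the measures $\lambda_{s0}$ and $\lambda_{s1}$ induce the same measure on signatures.*
2. *In that case, the infimum and supremum of the identified set equal those of $\Psi_\gamma(\delta)$ over $\Gamma_1\times\dots\times\Gamma_S$.*

The proof is in Appendix A.5. The objective is linear in each $\gamma_s$, so the bounds are the values of a multilinear transport problem.

To illustrate, let $S=1$, let $J=\pm1$ be a fair coin, and let $U$ be independently uniform on $[0,1]$. Suppose $Y=U$ and $P(W=1\mid J,U)=1/4+U/2+\eta J$, with $0<\eta<1/4$. The signature is constant, and the alignments are the bijections $T$ that preserve Lebesgue measure. Direct calculation gives $\theta(1)-\theta(0)=1/3-\int_0^1uT(u)\,du$. The sharp bounds are therefore $[0,1/6]$, however small $\eta$ is.

### 3.5 Estimation and Inference

The usual doubly robust score is not orthogonal to the deconfounder. For example, let $W$ be a fair coin independent of $U$, let $Y=U$, and use $\hat F=U+\epsilon W$ with the true outcome and propensity functions. The score for $\theta(1)$ then has bias $-\epsilon/2$, so a rate of $o(N^{-1/4})$ is not enough. We adjust for the direction and add two corrections.

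Take $B_s\in\mathbb R^r$ satisfying (2), with $\|D_s\|\ge c>0$. Let $a(d)$ be a smooth map with bounded derivatives that equals $d/\|d\|$ for $\|d\|\ge c$. For a fixed path $\bar w$, set $m_{S+1}=Y$ and

$$
\pi_s=P(W_s=w_s\mid H_s,A_s),\qquad m_s=E[m_{s+1}\mid H_s,A_s,W_s=w_s].
$$

Split the sample into two halves of size $n$. Carry out Steps 1–5 on the training half. From now on, expectations hold that half fixed.

1. Fit an outcome model $\hat\mu(\bar W,\hat F)$ with Euclidean representations $\hat F_s=\hat f_s(X_s)$, as in NI's architecture. Write $\hat H_s=(\bar W_{s-1},\hat F_0,\dots,\hat F_{s-1})$.

2. Fit $\hat c_s(\hat H_s)$ for $c_s=E[B_s\mid H_s]$, and $\hat D_s=\hat d_s(W_s,\hat F_s)$ for $D_s$.

3. Fit $\hat\pi_s$ and $\hat m_s$ as functions of $(\hat H_s,a(\hat D_s))$. With $\hat m_{S+1}=Y$, define
$$
\varphi_0(f,d)=\hat m_1+\sum_{s=1}^S\hat\Omega_s(\hat m_{s+1}-\hat m_s),\qquad\hat\Omega_s=\prod_{t=1}^s\frac{1\{W_t=w_t\}}{\hat\pi_t},
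$$
where the arguments $(f,d)$ take the place of $(\hat F,\hat D)$.

4. Fit $\hat v_s(W_s,\hat F_s)$ and $\hat\kappa_s(\hat H_s)$ for
$$
v_s=E[\nabla_{d_s}\varphi_0(\hat F,\hat D)\mid W_s,F_s],\qquad\kappa_s=E[(2W_s-1)v_s\mid H_s].
$$
With all fitted functions evaluated at $f$, define
$$
\varphi_1(f)=\varphi_0(f,\hat d)+\sum_{s=1}^S\Big[\hat v_s^\top\{(2W_s-1)(B_s-\hat c_s)-\hat d_s\}-\hat\kappa_s^\top(B_s-\hat c_s)\Big].
$$

5. Let $L=dP^\otimes/dP$, and let $\nabla_t$ denote the gradient in $f_t$. With gradients evaluated at $\hat F$, fit $\hat\alpha(\bar X)$ for
$$
\alpha=L\sum_{t=0}^Sk_t^\top G_t^{-1}\nabla_t\hat\mu,\qquad k_t=E[\nabla_t\varphi_1\mid X_t],\qquad G_t=E^\otimes[\nabla_t\hat\mu\,\nabla_t\hat\mu^\top\mid X_t].
$$

The proposed score is

$$
\psi_{\bar w}=\varphi_1(\hat F)+\hat\alpha(\bar X)\{Y-\hat\mu(\bar W,\hat F)\}.
$$

Step 4 corrects for error in the direction. Step 5 corrects for wording that leaks into the representation. One can sample from $P^\otimes$ by shuffling segments across texts.

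Let $\mathbb P_n$ denote the average over the second half. Set $\hat\theta(\bar w)=\mathbb P_n\psi_{\bar w}$. Write $Q_\delta(\bar w;p)$ to show the dependence on the distribution $p$ of $\bar W$, and let $\hat p$ be the empirical distribution in the second half. The estimator is $\hat\Psi(\delta)=\sum_{\bar w}Q_\delta(\bar w;\hat p)\hat\theta(\bar w)$. Define

$$
\psi_\delta=\sum_{\bar w}\left\{Q_\delta(\bar w;p)\,\psi_{\bar w}+\theta(\bar w)\frac{\partial Q_\delta(\bar w;p)}{\partial p(\bar W)}\right\},
$$

and let $\hat\sigma^2(\delta)$ be its sample variance with $(p,\theta)$ replaced by $(\hat p,\hat\theta)$.

**Assumption 4 (Regularity conditions).** For fixed constants $0<c<C$, a number $\epsilon>0$, and every $\bar w$:

1. (Design) Condition (2) holds, $\|D_s\|\ge c$, and $|Y|,\|B_s\|,L\le C$.
2. (Bounded fits) The functions $\hat\mu,\hat c_s,\hat d_s,\hat\pi_s,\hat m_s,\hat v_s,\hat\kappa_s$, and their first two derivatives in the Euclidean arguments, are everywhere bounded by $C$. Also, $\hat\pi_s\ge c$ and $|\hat\alpha|\le C$.
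3. (No redundant coordinates) For each $t$ and each arm $w$, the values of $\hat f_t$ in that arm lie in an open convex set on which
$$
E^\otimes\big[\{\hat\mu(w,f,W_{-t},\hat F_{-t})-\hat\mu(w,f',W_{-t},\hat F_{-t})\}^2\big]\ge c\|f-f'\|^2 .
$$
4. (Accuracy) The fitted values for $\mu,c_s,D_s,\pi_s,m_s,v_s,\kappa_s$, and $\alpha$ are within $\epsilon$ of these targets in $L^2(P)$.

Parts 2 and 3 concern the fitted model. None of the targets in Part 4 depends on which alignment is the true one.

**Theorem 4 (Orthogonality and asymptotic normality).** *Under Assumptions 1–4,*

$$
|E[\psi_{\bar w}]-\theta(\bar w)|\le C'\epsilon^2,
$$

*where $C'$ depends only on $c$, $C$, $S$, the map $a$, and the dimensions. Suppose that these are fixed, and that Assumption 4 holds with probability tending to one for some $\epsilon=o(N^{-1/4})$. Then, uniformly over $\delta$ in compact subsets of $(0,\infty)^S$,*

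$$
\hat\Psi(\delta)-\Psi(\delta)=(\mathbb P_n-E)\psi_\delta+o_p(N^{-1/2}).
$$

*If the variance of $\psi_\delta$ stays bounded away from zero, then $\sqrt n\{\hat\Psi(\delta)-\Psi(\delta)\}/\hat\sigma(\delta)$ converges in distribution to $\mathcal N(0,1)$.*

The proof is in Appendix A.6.

## 4 Implications for Experimental Design

We now give two types of text generators for which the conditions of Theorem 2 hold. The researcher does not need to know which type applies, or the functions that appear in it.

**Proposition 2 (Identifying designs).** *Under Assumptions 1–3, let $J$ be a real function of $\bar X_{s-1}$. The conditions of Theorem 2 hold at position $s$ in each of the following cases.*

1. *(Informative feedback) $P(W_s=1\mid\bar X_{s-1},U_s)=\beta_0(H_s,U_s)+J\beta_1(U_s)$, where $\beta_1\ne0$ and $J$ is bounded and nondegenerate given $H_s$. In addition, distinct values of $U_s$ give distinct conditional distributions of $H_s$. In this case, the alignment is unique.*
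2. *(Three wordings) $P(W_s=1\mid\bar X_{s-1},U_s)=\Phi\{J+\beta(H_s,U_s)\}$, where $\Phi$ is a distribution function with a positive, strictly log-concave density. In addition, the distribution of $J$ given $H_s$ is almost surely not concentrated on two points.*

The proof is in Appendix A.7. Neither case restricts the dimension of $U_s$. In the first, two wordings suffice because the confounder depends on the past, so time-varying confounding helps identification. The second includes logit and probit selection.

The theory also shows when nothing can be learned about the alignment. If segments are drawn independently, then $D_s=0$ at every position. If there is no opening, then $D_1=0$. In both cases, every matching at the affected position is admissible. When $F_1$ is nonatomic in both arms and there is no opening, some matching carries its control distribution to its treated distribution. The data are then always compatible with an unconfounded first treatment.

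This matters for comparisons across positions, since the first sentence is where NI report their larger effect. One remedy is to begin the text with randomized paraphrases that shift the first treatment but not the first confounder. Another is to assume that $g_1=g_s$ at a later position where the alignment is unique. If the law of $X_1$ is absolutely continuous with respect to that of $X_s$, Theorem 1 then identifies $U_1$ as well.

## 5 Conclusion

Outcome prediction determines a deconfounder within each arm, and the dependence of treatment on earlier wording constrains how the arms are aligned. We have shown exactly how far these two sources of information go, and how to obtain root-$N$ inference when the direction suffices for adjustment.

Several limitations remain. Assumption 2.2 is substantive, even though it has testable implications. Assumption 3 excludes features that matter in only one arm, or only through later segments. Theorem 4 assumes its regression rates, and its bound on $L$ is demanding for long, coherent texts. We have not studied finite-sample performance, and we make no claim of efficiency. Inference under weak wording effects, and inference for the bounds, are open.

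# Appendix

## A Theoretical Proofs

When a single position is considered, we omit the subscript $s$. We write $T_\#\lambda$ for the image of a measure $\lambda$ under $T$.

### A.1 Proof of Theorem 1

We first show that Assumptions 2.1 and 3 together are equivalent to

$$
\sigma(W_s,U_s)=\sigma(W_s,F_s)\quad\text{for all }s.\tag{S1}
$$

If $\mu$ is a function of $(\bar W,\bar U)$ under $P$, the same is true under $P^\otimes$ by Assumption 1. By Fubini's theorem, $M_s$ is then a function of $(W_s,U_s)$. Together with Assumption 3, this gives (S1). Conversely, (S1) gives Assumption 3. It also implies that $\mu$ is unchanged when its $s$th argument is averaged given $(W_s,U_s)$ under $P^\otimes$. Averaging each argument in turn gives Assumption 2.1. In particular, all admissible systems share the history $H_s$.

By (S1), $U=\tau_w(F)$ in arm $w$, where $\tau_w$ is one-to-one on a set of full measure. A one-to-one Borel map has a Borel image and a Borel inverse. Assumption 2.3 says that the distributions of $U$ in the two arms have the same null sets. Hence $T=\tau_1^{-1}\circ\tau_0$ is a matching, and relabeling $U$ by $\tau_1^{-1}$ gives (1). Conversely, for any matchings, (1) satisfies (S1) and Assumption 2.3.

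It remains to determine when (1) satisfies Assumption 2.2. For any measurable $C$,

$$
E[\xi1\{U\in C\}]=E\big[B\{P(U\in C\mid\bar X_{s-1})-P(U\in C\mid H)\}\big].\tag{S2}
$$

By completeness, Assumption 2.2 holds if and only if (S2) vanishes for all $C$. Splitting by arm, the left side equals

$$
\int_CA(1,u)\,\lambda_1(du)-\int_CA(0,T^{-1}u)\,(T_\#\lambda_0)(du).
$$

Both integrands are unit vectors almost everywhere under their respective measures. Take densities with respect to $\lambda_1+T_\#\lambda_0$ and compare their norms. The difference vanishes for all $C$ if and only if $\lambda_1=T_\#\lambda_0$ and the integrands agree. In that case, $T$ also maps $\{D=0\}$ onto $\{D=0\}$, because it preserves null sets. These are exactly the conditions for $T$ to be an alignment. ∎

### A.2 A normal form

The following lemma is a form of Rokhlin's (1957) classification.

**Lemma 1.** *In each arm, there is a measurable $\zeta$ such that $(\Sigma,\zeta)$ is one-to-one $\lambda_w$-almost everywhere. Under $\lambda_w$ and given $\Sigma$, the variable $\zeta$ is uniform on $[0,1]$ if $\rho=0$, and uniform on $\{1/k,\dots,1\}$ if $\rho>0$. The integer $k$ is determined by $\Sigma$ and its distribution. Every alignment preserves $\Sigma$.*

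**Proof.** Given $A$, the variable $\rho$ takes countably many values. Conditioning further on $\rho=0$ leaves a nonatomic distribution of $F$. Conditioning on $\rho=r>0$ leaves the uniform distribution on the $k$ atoms of mass $r$, and $kr$ is the conditional probability of $\rho=r$ given $A$.

Identify the range of $F$ with a Borel subset of $[0,1]$. Let $\zeta$ be the conditional distribution function of $F$ given $\Sigma$, evaluated at $F$. It has the stated distribution, and the conditional quantile function recovers $F$ from $(\Sigma,\zeta)$.

Finally, an alignment carries the conditional distribution of $\lambda_0$ given $A$ to that of $\lambda_1$. Since it is one-to-one, it preserves their point masses. ∎

### A.3 Proof of Theorem 2

The conditions are unaffected by relabeling $F$ within arms, so we take $F=U$ for one admissible system. By Theorem 1, the identity is an alignment. Thus $\lambda_0=\lambda_1=\lambda$, the signature is a function of $u$ alone, and the alignments form a group.

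Iterated expectation gives $E[\omega\mid H_{s+1}]=Q_\delta(\bar W_s)/\prod_{t\le s}\Pi_t$. Hence two systems have the same $\omega$ if and only if they have the same $\Pi_s$ at every position. We may therefore consider one position.

Let $\nu_w^h=P(W=w,F\in\cdot\mid H=h)$. By Assumptions 1 and 2.3, these measures have the same null sets as the law of $U$. Under the alignment $T$,

$$
\frac1\Pi=1+\frac{d(T_\#\nu_0^H)}{d\nu_1^H}(F)\ \text{ if }W=1,\qquad\frac1\Pi=1+\frac{d(T^{-1}_\#\nu_1^H)}{d\nu_0^H}(F)\ \text{ if }W=0.
$$

Comparing with the identity, $\Pi$ is common to all systems if and only if every alignment preserves $\nu_0^h$ and $\nu_1^h$ for almost every $h$. Alignments can be chosen separately on $\{D\ne0\}$ and $\{D=0\}$, so we treat these regions in turn.

On $\{D\ne0\}$, write $\nu_w^h(du)=b_w(h,u)\lambda(du)$. If $b_w(h,\cdot)$ is a function of $\Sigma$, every alignment preserves $\nu_w^h$, since it preserves $\lambda$ and $\Sigma$. For the converse, use the coordinates of Lemma 1. Rotate $\zeta$ by $\sqrt2$ modulo one when $\rho=0$, and permute its values cyclically when $\rho>0$. This is an alignment, and it is ergodic on each level set of $\Sigma$. Any invariant $b_w(h,\cdot)$ is therefore a function of $\Sigma$.

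Now $\int b_w(h,u)P(dh)=1/\|D(w,u)\|$. Moreover, $\|D(w,u)\|\,b_w(\cdot,u)$ is the density of $H$ given $(W,F)=(w,u)$ with respect to its marginal law. Hence $b_w$ depends on $u$ only through $\Sigma$ if and only if both $\|D\|$ and the conditional law of $H$ do. This is Condition 1.

On $\{D=0\}$, every matching is an alignment. Suppose this region has a nonatomic part of positive probability. Identify that part, under the normalized measure $\int\nu_0^hP(dh)$, with the uniform distribution on $[0,1]$. The matching $u\mapsto u^2$ does not preserve this measure, so it cannot preserve almost every $\nu_0^h$. If instead the region is purely atomic, its matchings are the permutations of the atoms. They all preserve $\nu_w^h$ if and only if the atoms have equal mass, which forces their number to be finite. This is Condition 2.

Under both conditions, $P(W=1\mid H,U)$ equals $b_1/(b_0+b_1)$ on $\{D\ne0\}$ and does not depend on $U$ within $\{D=0\}$. It is thus a function of $(H,\Sigma)$. Since $\Sigma$ is a function of $U$, it equals $P(W=1\mid H,\Sigma)$. ∎

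### A.4 Proof of Proposition 1

Take $F=U$ for any admissible system. Assumption 2.2 and (S2) give $E[\xi\mid U]=0$, that is,

$$
P(W=1\mid U=u)\,D(1,u)=P(W=0\mid U=u)\,D(0,u).\tag{S3}
$$

Thus $A$ is a function of $U$, and

$$
P(W=1\mid U=u)=\frac{\|D(0,u)\|}{\|D(0,u)\|+\|D(1,u)\|}.
$$

By (2), each $\|D(w,\cdot)\|$ is a function of $A$. Hence $U\perp\!\!\!\perp W\mid A$. Condition (2) also gives $U\perp\!\!\!\perp H\mid W,A$. Together, these imply $U\perp\!\!\!\perp(W,H)\mid A$, and therefore $U\perp\!\!\!\perp W\mid H,A$. ∎

### A.5 Proof of Theorem 3

*Part 1.* By Lemma 1, an alignment forces the two measures on signatures to agree. Conversely, if they agree, so do the two measures of $(\Sigma,\zeta)$. Pairing points with equal coordinates $(\Sigma,\zeta)$ then carries $\lambda_0$ to $\lambda_1$ and preserves $A$. This map is a matching, because $D\ne0$ makes $\lambda_w$ equivalent to the law of $F$ in arm $w$. Theorem 1 now gives the claim.

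*Part 2.* Take $F=U$ for one admissible system, so that both arms share $(\lambda,\Sigma,\zeta)$. Each $K_s$ is absolutely continuous with respect to $\lambda$. By Assumption 1, $\Psi_\gamma$ therefore does not depend on the versions of $\mu$ and $b_{sw}$.

If $\gamma_s$ is the image of $\lambda$ under $u\mapsto(u,T_su)$, then $K_s(\cdot\mid h,w)$ is the law of the confounder (1) given $H_s=h$, expressed in the labels of arm $w$. When all $\gamma_s$ have this form, $\Psi_\gamma$ is the g-formula for that system. Thus every identified value is of the form $\Psi_\gamma$.

For the converse, it suffices to show that one $\gamma_s$ can be replaced by an alignment while lowering $\Psi_\gamma$ by an arbitrarily small amount. We then treat the positions in turn, and apply the same argument to $-Y$ for the infimum. With the other couplings fixed,

$$
\Psi_\gamma=\int\Lambda(dh,dw)\sum_{w'=0}^1\int m(h,w,u_w)\,b_{w'}(h,u_{w'})\,\gamma_s(du_0,du_1).\tag{S4}
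$$

Here the probability measure $\Lambda$ and the continuation value $m$ do not depend on $\gamma_s$, and $|m|\le C$ for a constant $C$.

Partition each level set of $\Sigma$ into cells of equal conditional mass. Use the $2^j$ dyadic intervals of $\zeta$ if $\rho=0$, and the single points if $\rho>0$. Let $m^j$ and $b^j$ be the conditional expectations under $\lambda$ given the signature and the cell. For any $t>0$ and every $\gamma_s$, replacing $(m,b)$ by $(m^j,b^j)$ changes an inner integral in (S4) by at most

$$
C\|b-b^j\|_{L^1(\lambda)}+t\|m-m^j\|_{L^1(\lambda)}+2C\int_{\{b>t\}}b\,d\lambda .
$$

Integrate this bound with respect to $\Lambda$, and let $j\to\infty$ and then $t\to\infty$. Since $\int b\,d\lambda\le1$, martingale convergence and dominated convergence show that the change in (S4) tends to zero uniformly in $\gamma_s$.

After the replacement, the objective depends on $\gamma_s$ only through the conditional probabilities of pairs of cells given the signature. For each signature, these form a doubly stochastic matrix up to scale, and the objective is linear in that matrix. By Birkhoff's theorem, a permutation is optimal. Choosing the first optimal permutation in a fixed list is measurable. Moving the intervals by translation, or permuting the points, accordingly defines an alignment. It maximizes the approximate objective, so it is nearly optimal for (S4). ∎

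### A.6 Proof of Theorem 4

Write $\|\cdot\|_2$ for the $L^2(P)$ norm. Implied constants have the dependence stated in the theorem. The functions $\varphi_0$ and $\varphi_1$ are bounded, as are their first two derivatives. Since $\psi_{\bar w}$ is bounded, we may assume that $\epsilon$ is small.

**Step 1: The outcome fit controls the representation.** Define

$$
F_t^*=E[\hat F_t\mid W_t,F_t],\qquad e_t=\hat F_t-F_t^*.
$$

Let $\hat M_t$ be the profile of the fitted outcome model. Then $E\|\hat M_t-M_t\|^2=E[L(\hat\mu-\mu)^2]\le C\epsilon^2$.

Let $X_t'$ be a conditionally independent copy of $X_t$ given $(W_t,F_t)$. The two segments have the same arm and the same true profile. By Assumption 4.3,

$$
2\|e_t\|_2^2=E\|\hat f_t(X_t)-\hat f_t(X_t')\|^2\le c^{-1}E\|\hat M_t(X_t)-\hat M_t(X_t')\|^2\le4c^{-1}C\epsilon^2 .
$$

Thus $\|e_t\|_2=O(\epsilon)$.

**Step 2: Representations that contain no wording.** Suppose each $\tilde F_t$ is a function of $(W_t,F_t)$ with $\|\tilde F_t-\hat F_t\|_2=O(\epsilon)$. We claim that

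$$
E[\varphi_1(\tilde F)]=\theta(\bar w)+O(\epsilon^2).\tag{S5}
$$

Let $\tilde\pi_s,\tilde m_s,\tilde\Omega_s$ be the fitted functions evaluated at $(\tilde F,D)$, with $\tilde\Omega_0=1$. Let $\tilde c_s,\tilde d_s,\tilde v_s,\tilde\kappa_s$ be the other fitted functions evaluated at $\tilde F$. By Lipschitz continuity, each of $\tilde\pi_s,\tilde m_s,\tilde c_s,\tilde d_s,\tilde v_s,\tilde\kappa_s$ is within $O(\epsilon)$ of its target in $L^2(P)$.

Proposition 1 and iterated expectation give $\theta(\bar w)=E[m_1]$. The variables $\tilde\pi_s$ and $\tilde m_s$ are functions of $(H_s,A_s)$, and $\tilde\Omega_{s-1}$ is a function of $H_s$. Hence $E[\tilde\Omega_s(m_{s+1}-m_s)]=0$, and summation by parts yields

$$
E[\varphi_0(\tilde F,D)]-\theta(\bar w)=\sum_sE\Big[\tilde\Omega_{s-1}\Big(1-\frac{\pi_s}{\tilde\pi_s}\Big)(\tilde m_s-m_s)\Big]=O(\epsilon^2).
$$

The difference $\tilde d_s-D_s$ is a function of $(W_s,F_s)$. A Taylor expansion and the definition of $v_s$ therefore give

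$$
E[\varphi_0(\tilde F,\tilde d)]=\theta(\bar w)+\sum_sE[v_s^\top(\tilde d_s-D_s)]+O(\epsilon^2).
$$

Next, substitute $B_s-\tilde c_s=\xi_s+c_s-\tilde c_s$. Since $E[\xi_s\mid H_s]=0$, the $s$th correction in $\varphi_1(\tilde F)$ has mean

$$
E[\tilde v_s^\top(D_s-\tilde d_s)]+E\big[\{(2W_s-1)\tilde v_s-\tilde\kappa_s\}^\top(c_s-\tilde c_s)\big].
$$

The first term cancels the linear term above, up to $O(\epsilon^2)$. The second is $O(\epsilon^2)$, because $E[(2W_s-1)v_s-\kappa_s\mid H_s]=0$ and $c_s-\tilde c_s$ is a function of $H_s$. This proves (S5).

**Step 3: The remaining first-order term.** Expand $\varphi_1(\tilde F)$ around $\hat F$. Since $\hat F_t-\tilde F_t$ is a function of $X_t$, (S5) gives

$$
E[\varphi_1(\hat F)]=\theta(\bar w)+\sum_tE[k_t^\top(\hat F_t-\tilde F_t)]+O(\epsilon^2).\tag{S6}
$$

By Step 1, we may take $\tilde F=F^*$, so that

$$
E[\varphi_1(\hat F)]=\theta(\bar w)+\sum_tE[k_t^\top e_t]+O(\epsilon^2).\tag{S7}
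$$

Apply (S6) again with one $F_t^*$ replaced by $F_t^*+\epsilon\eta(W_t,F_t)$, where $\|\eta\|_2\le1$. Subtracting (S7) shows that $E[k_t^\top\eta]=O(\epsilon)$ uniformly in $\eta$. Therefore,

$$
\|E[k_t\mid W_t,F_t]\|_2=O(\epsilon).\tag{S8}
$$

**Step 4: The outcome residual cancels this term.** Define $k_t^*=k_t-E[k_t\mid W_t,F_t]$ and $z_t=\nabla_t\hat\mu(\bar W,F^*)$. Let

$$
G_t^*=E^\otimes[z_tz_t^\top\mid X_t],\qquad\alpha^*=L\sum_tk_t^{*\top}(G_t^*)^{-1}z_t .
$$

Letting $f'\to f$ in Assumption 4.3 gives $G_t\succeq cI$. The same bound holds when the $t$th argument is $F_t^*$, which lies in the same convex set. Replacing the other arguments by $F^*_{-t}$ changes the matrix by $O(\epsilon)$ uniformly, because they are integrated out. Hence $G_t^*\succeq cI/2$, and $\alpha^*$ is bounded. Step 1 and (S8) give $\|\hat\alpha-\alpha^*\|_2=O(\epsilon)$.

Under $P^\otimes$, the variable $k_t^*$ has mean zero given $(W_t,F_t,X_{-t})$, and $G_t^*$ is a function of $(W_t,F_t)$. It follows that, for every bounded $\phi$,

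$$
E[\alpha^*\phi(\bar W,\bar F)]=0,\qquad E[\alpha^*z_t^\top e_t]=E[k_t^{*\top}e_t]=E[k_t^\top e_t].
$$

In the second identity, the summands of $\alpha^*$ with index other than $t$ contribute zero. The $t$th summand is evaluated by conditioning on $X_t$, and the last equality uses $E[e_t\mid W_t,F_t]=0$.

Since $\mu$ is a function of $(\bar W,\bar F)$, we obtain

$$
\begin{aligned}
E[\hat\alpha\{Y-\hat\mu(\bar W,\hat F)\}]&=E[\alpha^*\{\mu-\hat\mu(\bar W,\hat F)\}]+O(\epsilon^2)\\
&=E[\alpha^*\{\mu-\hat\mu(\bar W,F^*)\}]-\sum_tE[\alpha^*z_t^\top e_t]+O(\epsilon^2)\\
&=-\sum_tE[k_t^\top e_t]+O(\epsilon^2).
\end{aligned}
$$

Adding (S7) proves the bias bound.

**Step 5: The limit distribution.** Given the training half, the scores are independent, identically distributed, and uniformly bounded. Thus

$$
\hat\theta(\bar w)-\theta(\bar w)=(\mathbb P_n-E)\psi_{\bar w}+o_p(N^{-1/2})=O_p(N^{-1/2}).
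$$

By Assumption 1, every entry of $p$ is positive. The function $Q_\delta(\bar w;\cdot)$ is therefore smooth near $p$, uniformly over compact sets of $\delta$. A Taylor expansion in $(\hat p,\hat\theta)$ gives the stated representation. The Berry–Esseen theorem, applied given the training half, gives normality after division by the standard deviation of $\psi_\delta$. Finally, $\hat\sigma^2(\delta)-\operatorname{Var}(\psi_\delta)=o_p(1)$ by boundedness and the consistency of $(\hat p,\hat\theta)$. ∎

### A.7 Proof of Proposition 2

Take $F=U$. Let $\ell(h,u)>0$ be the density of $(H,U)$ with respect to the product of its marginals. Then $\ell(\cdot,u)$ is the density of $H$ given $U=u$, and it integrates to one. Define

$$
\Delta_u(\bar x)=\ell(h,u)\{P(W=1\mid\bar X_{s-1}=\bar x,U=u)-P(W=1\mid H=h,U=u)\},
$$

where $h$ is the history of $\bar x$. By Assumption 2.2, both sides of (S3) equal $E[B\,\Delta_u(\bar X_{s-1})]$. By completeness, $D\ne0$ if and only if $\Delta_u\ne0$. Moreover, two values $u,u'$ have the same direction if and only if $\Delta_{u'}=t\Delta_u$ for some $t>0$.

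*Case 1.* Here $\Delta_u=\ell(H,u)\,\beta_1(u)\,(J-E[J\mid H])\ne0$. If $\Delta_{u'}=t\Delta_u$, then $\ell(\cdot,u')$ is proportional to $\ell(\cdot,u)$, and hence equal to it. Thus $u=u'$. The direction is one-to-one, which gives both the conditions of Theorem 2 and the uniqueness of the alignment.

*Case 2.* Since $\Phi$ is strictly increasing, $\Delta_u\ne0$. Suppose that $\Delta_{u'}=t\Delta_u$. For almost every $h$, this identity holds at three values $j_1<j_2<j_3$ of $J$. Taking differences shows that

$$
\frac{\Phi(j_3+b)-\Phi(j_2+b)}{\Phi(j_2+b)-\Phi(j_1+b)}
$$

takes the same value at $b=\beta(h,u)$ and $b=\beta(h,u')$. This ratio is strictly decreasing in $b$, because strict log-concavity makes $\Phi'(x+b')/\Phi'(x+b)$ strictly decreasing in $x$ whenever $b'>b$. Hence $\beta(h,u)=\beta(h,u')$.

It follows that $\ell(\cdot,u')=t\,\ell(\cdot,u)$, so $t=1$. Thus $u$ and $u'$ give the same conditional law of $(H,W)$ and the same vectors $D(w,\cdot)$. These quantities depend on $u$ only through the direction, which proves Condition 1 of Theorem 2. Condition 2 holds because $D\ne0$. ∎
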